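# Near-Optimal Approximate Eigenvalue Decompositions with a Few Householder Reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $n\times n$ matrix can be applied in $O(nh)$ operations when its eigenvector matrix is a product of $h$ Householder reflectors. Fitting such a factorization to a given matrix is a nonconvex problem, and existing methods are local. We give an algorithm with a global guarantee. Suppose that $h$ reflectors can approximate a real symmetric matrix to relative Frobenius error $\epsilon\le 1/2$. For any $\gamma\in(0,1]$, the algorithm reaches error $(1+\gamma)\epsilon$ with $O(h\gamma^{-2}\log(1/\epsilon))$ reflectors. For any $\beta\in(0,1)$, it reaches error $2\epsilon^{1-\beta}$ with $O(h/\beta)$ reflectors. It needs no spectral gap or incoherence assumption, and it runs in time polynomial in $n$ and $\log(1/\epsilon)$ in exact arithmetic with eigenvalue decompositions. Some extra reflectors are necessary: at inverse polynomial accuracy, approximating their minimum number within any constant below $\sqrt2$ is NP-hard under randomized reductions. We also show that $h$ reflectors diagonalize any diagonal matrix plus a symmetric $L$ up to Frobenius error $O(\|L\|_*/\sqrt h)$, uniformly in the dimension and the diagonal, and that this rate is sharp.

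## I. Introduction

Orthonormal transformations are most useful when they can be applied quickly, as the Fourier transform can [1]. The eigenvector matrix of a covariance matrix or of a learned metric usually has no such structure. One remedy is to replace it with a short product of Householder reflectors [2], each of which costs $O(n)$ operations. Such products were used for dictionary learning in [3].

Rusu [4] proposed to approximate a symmetric matrix $S$ by $U\Lambda U^T$, where $\Lambda$ is diagonal and $U$ is a product of $h$ reflectors. That paper describes the resulting optimization problem as hard and updates one reflector at a time. Its guarantees are monotone descent and a bound obtained by deflating the $h$ leading eigenvalues. Later work gives error bounds for approximating a prescribed orthonormal matrix by reflectors [5], and greedy methods based on plane rotations [6], [7]. We are not aware of an efficient algorithm for the symmetric problem whose error is provably close to the optimum.

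In this paper we give one (Result 7). If $h$ reflectors can reach relative error $\epsilon\le1/2$, it reaches $(1+\gamma)\epsilon$ with $O(h\gamma^{-2}\log(1/\epsilon))$ reflectors, or $2\epsilon^{1-\beta}$ with $O(h/\beta)$ reflectors. We also prove that the problem is hard: under randomized reductions, and at inverse polynomial accuracy, the number of reflectors is NP-hard to approximate within any constant below $\sqrt 2$ (Result 8).

The main step is to remove the orthonormality constraint. Suppose that $D$ is diagonal and $Y$ is *any* matrix with $\operatorname{rank}(Y-I)\le h$. We show that $O(h)$ reflectors then diagonalize $S$ up to error $O(\|SY-YD\|_F)$, even if $Y$ is singular (Result 3). The same result gives sharp bounds for diagonal plus low-rank matrices (Result 4). These can be read as a finite-dimensional form of the Weyl–von Neumann theorem [8, Ch. X]. The classical argument cuts the spectrum into equal intervals, so its error grows with the spread of the diagonal. Ours does not depend on the diagonal.

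For fixed $D$, what remains is a weighted low-rank approximation problem whose weights are eigenvalue differences. The general relative-error algorithms of [9] are exponential in the rank, and the polynomial algorithms of [10] for masked problems have additive error. Low-rank bounds for Sylvester equations [11] require separated spectra, whereas here the two spectra nearly coincide. We solve the problem separately at each scale of eigenvalue differences and then combine the solutions.

Section II removes the orthonormality constraint and bounds the approximation accuracy. Section III describes the algorithm, and Section IV proves the hardness result.

## II. Approximation of symmetric matrices

### A. The factorization

An orthonormal $U$ is a product of at most $h$ reflectors exactly when $\operatorname{rank}(U-I)\le h$. Indeed, if $Ux\ne x$, composing $U$ with the reflector that sends $Ux$ to $x$ enlarges the fixed space. This also computes the factors. For a real symmetric $S$, define

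$$e_h(S)=\min\{\|S-U\Lambda U^T\|_F:\ U^TU=I,\ \operatorname{rank}(U-I)\le h,\ \Lambda\text{ diagonal}\}.$$

We say that $\bar S=U\Lambda U^T$ *uses at most $h$ reflectors*. The factorization in [4] also has an outer diagonal sign matrix. It does not change $e_h$, because conjugating a reflector by signs gives a reflector. Note that

$$\operatorname{rank}(\bar S-\Lambda)\le 2h. \tag{1}$$

We write $\|\cdot\|_*$ for the nuclear norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. In terms of the singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\bar\sigma_h(X)=\frac1h\sum_{i\le h}\sigma_i(X),\qquad \operatorname{tail}_h(X)=\Big(\sum_{i>h}\sigma_i(X)^2\Big)^{1/2}.$$

The tail is the Frobenius distance to the matrices of rank at most $h$. Hence $\operatorname{tail}_{r+s}(X+Y)\le\operatorname{tail}_r(X)+\operatorname{tail}_s(Y)$. Standard matrix inequalities are used as in [12].

Throughout, $h\ge1$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, and $C$ may change between occurrences. Running times of our algorithms refer to exact real arithmetic, with symmetric eigenvalue decompositions available as a primitive. Convex programs are solved to a prescribed accuracy by the ellipsoid method [13].

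### B. Removing the orthonormality constraint

We first show that a low-rank correction can make the residual of a Sylvester equation small in the 2-norm. The argument is a matrix analogue of partial balayage [14] and of the $L^1$ estimate in [15]. Obstacle problems replace the Calderón–Zygmund decomposition in a similar way in [16]. See [17] for a different, noncommutative, decomposition.

**Result 1.** Let $A,B$ be symmetric and put $\mathcal L(X)=AX-XB$. Let $Y_0$ be any matrix, let $K=\mathcal L(Y_0)$, and let $\tau>\bar\sigma_h(K)$. The matrix $Y$ closest to $Y_0$ in Frobenius norm subject to $\|\mathcal L(Y)\|_2\le\tau$ satisfies $\operatorname{rank}(Y-Y_0)<2h$.

*Proof.* Let $Z$ minimize
$$\tfrac12\|Y_0-\mathcal L(Z)\|_F^2+\tau\|Z\|_*,$$
and put $Y=Y_0-\mathcal L(Z)$ and $G=\mathcal L(Y)$. Since $\mathcal L$ is self-adjoint, the optimality conditions are
$$\|G\|_2\le\tau,\qquad\langle G,Z\rangle=\tau\|Z\|_*.$$
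For any feasible $Y'$ we have $\langle Y_0-Y,Y'-Y\rangle=\langle Z,\mathcal L(Y')-G\rangle\le0$. Thus $Y$ is the closest feasible matrix.

Let $Z=P\Sigma Q^T$ be a compact singular value decomposition of rank $r$, and put $E=PQ^T$. The optimality conditions force $\langle G,E\rangle=\tau r$. The function
$$g(t)=\operatorname{Re}\operatorname{tr}\big(E^Te^{\mathrm itA}Ze^{-\mathrm itB}\big)$$
is at most $\|Z\|_*=g(0)$. Therefore $\langle E,\mathcal L^2(Z)\rangle=-g''(0)\ge0$, and
$$\tau r=\langle E,K\rangle-\langle E,\mathcal L^2(Z)\rangle\le\sum_{i\le r}\sigma_i(K).$$
Since $\bar\sigma_r(K)$ is nonincreasing in $r$, this gives $r<h$. Finally, $\operatorname{rank}\mathcal L(Z)\le2r$. ∎

**Remark (computation).** The matrix $Y$ minimizes a strongly convex function over a convex set. We compute it approximately and truncate the correction to rank $2h$. This gives a residual of 2-norm at most $2\tau$, in time polynomial in $n$ and $\log\big(2+(\|A\|_2+\|B\|_2)(1+\|Y_0\|_F)/\tau\big)$.

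Next we turn such a matrix into an orthonormal one. We will use the normalization
$$T=(I+Y^TY)^{-1},\qquad\widehat Y=2YT,\qquad\|\widehat Y\|_2\le1.$$
If $\operatorname{rank}(Y-I)\le h$, then $\widehat Y$ and $\widehat Y^T$ both fix $\ker(Y-I)\cap\ker(Y^T-I)$, a subspace of codimension at most $2h$.

For symmetric $S,D$ and $G=SY-YD$, we have
$$Y^TYD-DY^TY=G^TY-Y^TG. \tag{2}$$
It follows that
$$S\widehat Y-\widehat YD=2(I-YTY^T)GT+2(YT)G^T(YT).$$
Since $\|YT\|_2\le1/2$, in both the 2-norm and the Frobenius norm we obtain
$$\|S\widehat Y-\widehat YD\|\le\tfrac52\|SY-YD\|. \tag{3}$$

**Result 2.** Let $S$ be symmetric, $D$ diagonal and $\tau>0$. Suppose that $\operatorname{rank}(Y-I)\le h$ and $\|SY-YD\|_2\le\tau$. In polynomial time we can compute an orthonormal $U$ and a diagonal $\Lambda$ such that
$$\operatorname{rank}(U-I)\le20h,\qquad\operatorname{rank}(\Lambda-D)\le8h,\qquad\|S-U\Lambda U^T\|_2\le C\tau.$$

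*Proof.* We first locate the directions in which $\widehat Y$ may be nearly singular. Put $R=I-\widehat Y^T\widehat Y$. Then $0\preceq R\preceq I$ and $\operatorname{rank}R\le2h$. By (2) and (3), $\|DR-RD\|_2\le5\tau$.

Let $\phi$ be the probability density proportional to $(\sin(t/4)/t)^4$. Its Fourier transform $\hat\phi$ is a cubic spline that vanishes outside $(-1,1)$, and $\mu=\int|t|\phi(t)\,dt$ is finite. Put $w=20\mu\tau$ and
$$\bar R=\int e^{\mathrm itD/w}Re^{-\mathrm itD/w}\phi(t)\,dt,\qquad \bar R_{ij}=R_{ij}\,\hat\phi\Big(\frac{d_i-d_j}{w}\Big).$$
This matrix is real and positive semidefinite. It has trace at most $2h$, and $\|R-\bar R\|_2\le5\tau\mu/w=1/4$.

Group the coordinates according to $\lfloor d_i/w\rfloor$. Then $\bar R$ is block tridiagonal. Let $R_0$ be its block diagonal part, and let $J$ be diagonal with entries $(-1)^{\lfloor d_i/w\rfloor}$. Since $\bar R+J\bar RJ=2R_0$, we have $\bar R\preceq2R_0$.

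Let $\mathcal V$ be spanned by the eigenvectors of the blocks of $R_0$ with eigenvalue above $1/4$. Its dimension $k$ is at most $8h$. A unit vector $x\perp\mathcal V$ has $x^TRx\le3/4$, and so $\|\widehat Yx\|_2\ge1/2$.

We now move $\mathcal V$ to a coordinate subspace. At most $k$ reflectors, each supported on one group, give a block diagonal orthonormal $W$ whose columns in some index set $\mathcal J$ form a basis of $\mathcal V$. Each group has width at most $w$, so $\|DW-WD\|_2\le w$.

Let $E$ consist of the columns of $I$ outside $\mathcal J$, and put $D_0=E^TDE$ and $M=\widehat YWE$. Then
$$\tfrac14I\preceq M^TM\preceq I,\qquad\rho:=\|SM-MD_0\|_2\le\tfrac52\tau+w.$$
The matrix $N=I-M^TM$ has rank at most $2h$ and norm at most $3/4$. As in (2), $\|D_0N-ND_0\|_2\le2\rho$. The power series of $(1-x)^{-1/2}$ has nonnegative coefficients, and its derivative at $3/4$ equals $4$. So the commutator of $D_0$ with $(I-N)^{-1/2}$ has norm at most $8\rho$. Therefore $U_0=M(I-N)^{-1/2}$ has orthonormal columns and
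$$\|SU_0-U_0D_0\|_2\le10\rho,\qquad\operatorname{rank}(U_0-E)\le2h+2h+8h.$$

Place $U_0$ in the columns of $U$ outside $\mathcal J$. In the columns $\mathcal J$, place an orthonormal basis of $\operatorname{range}(U_0)^\perp$ that diagonalizes the compression of $S$ to this subspace. Let $\Lambda$ consist of $D_0$ and the eigenvalues of that compression. The rank bounds follow.

The symmetric matrix $U^TSU-\Lambda$ vanishes on $\mathcal J\times\mathcal J$, and its columns outside $\mathcal J$ form $U^T(SU_0-U_0D_0)$. Its norm is therefore at most $20\rho\le C\tau$. ∎

**Result 3.** Let $S$ be symmetric and $D$ diagonal. Suppose that $\operatorname{rank}(Y-I)\le h$, and put $K=SY-YD$. For every $\tau>\bar\sigma_h(K)$ we can compute $\bar S$ using $O(h)$ reflectors such that
$$\|S-\bar S\|_2\le C\tau,\qquad\|S-\bar S\|_F^2\le Ch\tau^2+\operatorname{tail}_h(K)^2. \tag{4}$$
In particular, $e_{Ch}(S)\le C\|K\|_F$. Moreover, if $\|K\|_*\le\nu$ with $\nu>0$, then $\tau=2\nu/h$ gives
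$$\|S-\bar S\|_2\le C\nu/h,\qquad\|S-\bar S\|_F\le C\nu/\sqrt h. \tag{5}$$

*Proof.* Apply Result 1 with $A=S$, $B=D$ and $Y_0=Y$, and then apply Result 2. This proves the first bound in (4).

Both $S-\bar S$ and $K$ differ from $S-D$ by matrices of rank $O(h)$. Hence $\sigma_{i+Ch}(S-\bar S)\le\sigma_i(K)$ for all $i$. Bound the first $(C+1)h$ singular values of $S-\bar S$ by its 2-norm, and the others by this inequality. This gives the second bound in (4).

The remaining claims follow from $h\bar\sigma_h(K)^2\le\|K\|_F^2$ and $\operatorname{tail}_h(K)^2\le\|K\|_*^2/h$. ∎

### C. Bound on the approximation accuracy

By (1), a matrix that uses few reflectors is diagonal plus low rank. The choice $Y=I$ gives a quantitative converse.

**Result 4.** Let $S=D+L+N$, where $D$ is diagonal and $L,N$ are symmetric. For every $h$ there is an $\bar S$ using at most $h$ reflectors with
$$\|S-\bar S\|_F\le\|N\|_F+\frac{C\|L\|_*}{\sqrt h},\qquad\|S-\bar S\|_2\le\|N\|_2+\frac{C\|L\|_*}{h}.$$
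Both rates are sharp. For all $h\ge r\ge1$ there are a dimension $n$, a diagonal $D$ and a projector $L$ of rank $r$ with the following property. Every $\bar S$ using at most $h$ reflectors satisfies
$$\|D+L-\bar S\|_F\ge\frac{r}{10\sqrt h},\qquad\|D+L-\bar S\|_2\ge\frac r{14h}.$$

*Proof.* Apply (5) to $D+L$ with $Y=I$, after dividing $h$ by a constant. For $h$ below that constant, take $\bar S=D$.

For the lower bounds, let $n\ge96h$ be a multiple of $r$. Let $L$ be block diagonal with $r$ equal blocks, each with all entries $r/n$. Put $D=g\operatorname{diag}(1,\dots,n)$ and $S=D+L$. As $g\to\infty$, the eigenvalues of $S$ are $d_i+r/n+O_n(1/g)$. For large $g$ they are within $2r/n$ of the $d_i$.

Let $U\Lambda U^T$ attain $\eta=e_h(S)$, and note that $\eta\le\sqrt r$. The Hoffman–Wielandt inequality gives a rearrangement $D'$ of $D$ with $\|\Lambda-D'\|_F\le\eta+2r/\sqrt n$. Thus $E=S-UD'U^T$ satisfies
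$$\operatorname{tr}E=r,\qquad\|E\|_F\le2\eta+2r/\sqrt n.$$

By (1), $E-(D-D')$ has rank at most $3h$. For large $g$, every nonzero entry of $D-D'$ exceeds $\|E\|_2$ in magnitude, so there are at most $3h$ of them. Consequently $\operatorname{rank}E\le6h$ and $r\le\sqrt{6h}\,\|E\|_F$. This yields $\eta\ge r/(4\sqrt{6h})\ge r/(10\sqrt h)$.

For the 2-norm, let $\eta\le1$ be the best error in that norm and use Weyl's inequality instead. The same argument gives $r\le6h(2\eta+2r/n)$, and so $\eta\ge r/(14h)$. ∎

**Remark (why this is not yet the algorithm).** We could fit a diagonal plus low-rank matrix and then apply Result 4. For relative error $\epsilon$, the resulting bound is of order $h/\epsilon^2$ reflectors. To obtain a logarithmic dependence, we need a better $Y$ than the identity.

## III. The proposed factorization algorithm

We look for a diagonal $D$ and a matrix $Y$ with $Y-I$ of low rank and $SY-YD$ small. Both searches use the following subroutine.

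### A. Separating a block diagonal matrix from a low-rank one

We minimize a matrix version of the negative log-likelihood of the Cauchy location–scale family [18]. Related rescalings are used for robust subspace recovery [19]. An approximately stationary point is enough.

**Result 5.** Let $M$ be symmetric, fix a partition of the coordinates into blocks, and let $r\ge1$ and $\nu>0$. In $O(n\log(2+\sqrt r\|M\|_2/\nu))$ iterations of polynomial cost, we can compute a symmetric block diagonal $B$ with the following property. For every symmetric block diagonal $B^\star$,
$$\operatorname{tail}_r(M-B^\star)\le\nu\quad\Longrightarrow\quad\operatorname{tail}_{Cr}(B-B^\star)\le C\nu.$$

*Proof.* Rescale so that $\nu=\sqrt r$. For real symmetric block diagonal $B$ and $T\succ0$, define
$$\Phi(B,T)=2\log|\det(M-B-\mathrm iT)|-\log\det T+\operatorname{tr}T^{-1}.$$
We have $\Phi\ge\log\det T+\operatorname{tr}T^{-1}\ge n$ and $\Phi(0,I)\le n+n\log(1+\|M\|_2^2)$.

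Let $\mathcal P$ extract the block diagonal part, and put
$$G=\big(T^{-1/2}(M-B)T^{-1/2}-\mathrm iI\big)^{-1},\qquad\Gamma=2\mathcal P(G)-\mathrm i(I+T^{-1}).$$
Both matrices are complex symmetric. Since $\|G\|_2\le1$,
$$1+\|T^{-1}\|_2\le2+\|\Gamma\|_F. \tag{6}$$

Start at $(0,I)$. While $\|\Gamma\|_F>1$, add $T^{1/2}\Delta T^{1/2}$ to $B+\mathrm iT$, where $\Delta=\overline\Gamma/(12\|\Gamma\|_F)$. With $Q=\operatorname{Im}\Delta$, the change in $\Phi$ is
$$2\log|\det(I-G\Delta)|-\log\det(I+Q)+\operatorname{tr}\big(T^{-1}((I+Q)^{-1}-I)\big).$$
We use $2\log|\det X|\le\|X\|_F^2-n$. For $|x|\le1/2$ we also use $-\log(1+x)\le-x+x^2$ and $(1+x)^{-1}-1\le-x+2x^2$. Together with (6), these bound the change by
$$-\operatorname{Re}\operatorname{tr}(\Gamma\Delta)+(2+2\|T^{-1}\|_2)\|\Delta\|_F^2\le-\frac{\|\Gamma\|_F}{12}+\frac{6\|\Gamma\|_F}{144}\le-\frac1{24}.$$
This proves the iteration bound. At termination, $\|\Gamma\|_F\le1$ and $\|T^{-1}\|_2\le2$.

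Write $M=B^\star+L+N$, with $L,N$ symmetric, $\operatorname{rank}L\le r$ and $\|N\|_F\le\sqrt r$. Put
$$A=T^{-1/2}(B^\star-B)T^{-1/2},\qquad G^\star=(A-\mathrm iI)^{-1}.$$
Removing $L$ from $M$ changes $G$ by a matrix of rank at most $r$ and 2-norm at most $2$. Removing $N$ then changes it by at most $2\sqrt r$ in Frobenius norm, by the resolvent identity. Hence $\|G-G^\star\|_F\le4\sqrt r$.

The matrix $G^\star$ is block diagonal, so the unitary matrix
$$\Theta=-2\mathrm iG^\star-I=-(A+\mathrm iI)(A-\mathrm iI)^{-1}$$
satisfies $\|\Theta-T^{-1}\|_F\le\|\Gamma\|_F+8\sqrt r\le9\sqrt r$. The identity is a closest unitary matrix to any positive definite matrix. Therefore
$$\|I-T^{-1}\|_F\le9\sqrt r,\qquad\|\Theta-I\|_F\le18\sqrt r.$$

The first inequality shows that $T$ has $O(r)$ eigenvalues above $2$. The second shows that the eigenvalues $a_j$ of $A$ satisfy $\sum_j4a_j^2/(1+a_j^2)\le324r$, and hence $\sum_j\min(a_j^2,1)\le162r$.

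In $B^\star-B=T^{1/2}AT^{1/2}$, cap the eigenvalues of $T$ at $2$ and delete the eigenvalues of $A$ of magnitude above $1$. This is a change of rank $O(r)$, and what remains has Frobenius norm at most $2\sqrt{162r}$. ∎

### B. Low-rank approximation weighted by eigenvalue differences

For real vectors $a,d$, put
$$\|X\|_w^2=\sum_{i,j}(a_i-d_j)^2X_{ij}^2.$$

**Result 6.** Let $F$ be a real matrix and suppose that $|a_i-d_j|\le\omega$ for all $i,j$. Let $q\ge2$, $\omega,\eta>0$ and integers $r,m\ge1$ be given. Suppose that some $X^\star$ of rank at most $r$ satisfies
$$\|F-X^\star\|_w\le\eta,\qquad\omega q^{-m}\|X^\star\|_F\le\eta.$$
With $O(m\log(2m))$ calls to Result 5, we can compute $X$ of rank $O(mr)$ such that $\|F-X\|_w\le Cq\eta$.

*Proof.* Put $\omega_\ell=\omega q^{-\ell}$. Let $\Omega_0$ contain all index pairs and let $\Omega_m$ be empty. For $0<\ell<m$, define the band
$$\Omega_\ell=\big\{(i,j):\ \big|\lfloor a_i/\omega_\ell\rfloor-\lfloor d_j/\omega_\ell\rfloor\big|\le1\big\}.$$
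For these $\ell$, the weight $|a_i-d_j|$ is below $2\omega_\ell$ on $\Omega_\ell$ and above $\omega_\ell$ outside it. Thus the sets $\Omega_\ell$ decrease.

Write $\|\cdot\|_{(\ell)}$ for the Frobenius norm of the entries outside $\Omega_\ell$, and put $\nu_\ell=\|F-X^\star\|_{(\ell)}$. Summing a geometric series for each entry gives
$$\sum_{0<\ell<m}\omega_\ell^2\nu_\ell^2\le\tfrac43\eta^2. \tag{7}$$

*One scale.* Fix $0<\ell<m$. Split the rows according to $\lfloor a_i/\omega_\ell\rfloor\bmod3$ and the columns according to $\lfloor d_j/\omega_\ell\rfloor\bmod3$. In each of the nine resulting submatrices, $\Omega_\ell$ is a block diagonal pattern with rectangular blocks.

For each such submatrix $F'$ of $F$, apply Result 5 to the dilation
$$\begin{bmatrix}0&F'\\F'^T&0\end{bmatrix},$$
with rank parameter $2r$. Each block of the partition joins the rows and columns of one rectangular block. If $\nu\ge\sqrt2\nu_\ell$, then the dilation of the part of $F-X^\star$ lying in this submatrix and in $\Omega_\ell$ is an admissible $B^\star$.

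The upper right corner $B'$ of the output is supported on $\Omega_\ell$ and satisfies $\operatorname{tail}_{Cr}(F'-B')\le C\nu$. Truncate each $F'-B'$ to rank $Cr$ and assemble the nine pieces. We obtain $X_\ell$ of rank $O(r)$ with $\|F-X_\ell\|_{(\ell)}\le C\nu$.

We do not know $\nu_\ell$, but it is at most $\eta/\omega_\ell$. Try $\nu=2^j\eta/(\sqrt m\,\omega_\ell)$ for $0\le j\le\lceil\log_2(2\sqrt m)\rceil$, and keep the output with the smallest $\|F-X_\ell\|_{(\ell)}$. Then
$$\mu_\ell:=\|X_\ell-X^\star\|_{(\ell)}\le C\Big(\nu_\ell+\frac{\eta}{\sqrt m\,\omega_\ell}\Big).$$
Set $X_0=X_m=0$, so that $\mu_0=0$ and $\mu_m=\|X^\star\|_F$. By (7) and the hypothesis on $X^\star$,
$$\sum_{\ell=0}^m\omega_\ell^2\mu_\ell^2\le C\eta^2. \tag{8}$$

*Combining the scales.* For $0\le\ell<m$, the difference $E_\ell=X_{\ell+1}-X_\ell$ has rank at most $r'=O(r)$. It also satisfies $\|E_\ell\|_{(\ell)}\le\mu_\ell+\mu_{\ell+1}$.

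Put $B_0=E_0$. For $\ell>0$, set the entries of $E_\ell$ outside $\Omega_\ell$ to zero, and replace each of the nine submatrices by a best approximation of rank $r'$. These approximations can be chosen block diagonal. The resulting $B_\ell$ is supported on $\Omega_\ell$ and has rank at most $9r'$. Each submatrix of $E_\ell$ is itself a candidate approximation of rank at most $r'$, so
$$\|E_\ell-B_\ell\|_F\le2(\mu_\ell+\mu_{\ell+1}).$$

Take $X=\sum_{\ell<m}B_\ell$, which has rank $O(mr)$. On $\Omega_{p-1}\setminus\Omega_p$, where $1\le p\le m$, the terms with $\ell\ge p$ vanish. There we have
$$X-X^\star=X_p-X^\star-\sum_{\ell<p}(E_\ell-B_\ell).$$
On that set the right side has Frobenius norm at most $4\sum_{\ell\le p}\mu_\ell$, and the weights are at most $2q\omega_p$. Young's convolution inequality gives
$$\|X-X^\star\|_w^2\le64q^2\sum_{p=1}^m\Big(\sum_{\ell\le p}q^{\ell-p}\omega_\ell\mu_\ell\Big)^2\le256q^2\sum_{\ell=0}^m\omega_\ell^2\mu_\ell^2.$$
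The claim follows from (8). ∎

### C. The algorithm and its guarantee

We scale $S$ so that $\|S\|_F=1$, and put $\theta=\epsilon^{1-1/m}$. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. If $mh/\gamma^2\ge n$, we simply return an exact eigenvalue decomposition.

> **Algorithm 1.**
> **Input:** a symmetric $S$ and the parameters $h,\epsilon,\gamma,m$.
>
> 1. Apply Result 5 to $S$ with $1\times1$ blocks, $r=2h$ and $\nu=\epsilon$. Clip the entries of the output to $[-1,1]$ and call it $D=\operatorname{diag}(d)$.
> 2. Compute $S=Q\operatorname{diag}(a)Q^T$. Let $X$ agree with $Q^T$ on the rows with $|a_i|>h^{-1/2}$ and on the columns with $|d_j|>h^{-1/2}$. Obtain the rest of $X$ by applying Result 6 to the remaining submatrix of $Q^T$, with $r=C_1h$, $\eta=C_1\epsilon$, $\omega=2h^{-1/2}$ and $q=\epsilon^{-1/m}$. Put $Y=I-QX$.
> 3. Minimize $\|S-S'\|_F$, to within $\gamma\theta/2$, over symmetric $S'$ and diagonal $D'$ subject to
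> $$\|S'\widehat Y-\widehat YD'\|_*\le C_2\sqrt{mh}\,\theta,\qquad\|S'\|_F\le1,\qquad\|D'\|_2\le1.$$
> 4. Apply (5) to $S',D',\widehat Y$, with $H=\lceil C_3mh/\gamma^2\rceil$ in place of $h$. Return the resulting $\bar S$.

**Result 7.** Let $S$ be real symmetric, and suppose that $e_h(S)\le\epsilon\|S\|_F$ with $0<\epsilon\le1/2$. Let $\gamma\in(0,1]$, and let $m$ be an integer with $1\le m\le\log_2(1/\epsilon)$. In time polynomial in $n$ and $\log(1/\epsilon)$, Algorithm 1 returns $\bar S$ using $O(mh/\gamma^2)$ reflectors such that
$$\|S-\bar S\|_F\le e_h(S)+\gamma\,\epsilon^{1-1/m}\|S\|_F.$$
In particular, we can reach:

- relative error $(1+\gamma)\epsilon$ with $O(h\gamma^{-2}\log(1/\epsilon))$ reflectors;
- relative error $2\epsilon^{1-\beta}$ with $O(h/\beta)$ reflectors, for any $\beta\in(0,1)$.

*Proof.* Let $S^\star=U^\star\Lambda^\star U^{\star T}$ be optimal. Then $\Lambda^\star$ is the diagonal of $U^{\star T}SU^\star$, so $\|\Lambda^\star\|_F\le1$.

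*Step 1.* By (1), $\operatorname{tail}_{2h}(S-\Lambda^\star)\le\epsilon$. Result 5 gives $\operatorname{tail}_{Ch}(D-\Lambda^\star)\le C\epsilon$, and clipping preserves this bound. Hence there is a coordinate projector $\Pi$ with
$$\operatorname{rank}(I-\Pi)\le Ch,\qquad\|(D-\Lambda^\star)\Pi\|_F\le C\epsilon. \tag{9}$$

*Step 2.* Since $\|a\|_2=1$ and $\|D\Pi\|_F\le C$, only $O(h)$ rows and columns are copied from $Q^T$. For every matrix $X$,
$$\|S(I-QX)-(I-QX)D\|_F=\|Q^T-X\|_w.$$
Consider $X^\star=Q^T(I-U^\star\Pi)$. It has rank $O(h)$ and 2-norm at most $2$, so $\|X^\star\|_F\le C\sqrt h$. By (9),
$$\|Q^T-X^\star\|_w=\|(SU^\star-U^\star\Lambda^\star)\Pi+U^\star(\Lambda^\star-D)\Pi\|_F\le C\epsilon.$$
We also have $q\ge2$ and $\omega q^{-m}\|X^\star\|_F\le C\epsilon$. So the corresponding submatrix of $X^\star$ meets the hypotheses of Result 6. Using (3), we conclude that
$$\operatorname{rank}(\widehat Y-I)\le Cmh,\qquad\|\widehat Y\|_2\le1,\qquad\|S\widehat Y-\widehat YD\|_F\le C\theta.$$

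*Step 3.* We check that $S'=S^\star$ and $D'=\Lambda^\star\Pi+D(I-\Pi)$ are feasible. The last two constraints clearly hold. The matrix $S^\star-D'$ has rank $O(h)$, so $S^\star\widehat Y-\widehat YD'$ has rank $O(mh)$. Its Frobenius norm is at most
$$\|S^\star-S\|_F+\|S\widehat Y-\widehat YD\|_F+\|D-D'\|_F\le C\theta.$$
Its nuclear norm is therefore at most $C_2\sqrt{mh}\,\theta$. Thus the computed $S'$ satisfies $\|S-S'\|_F\le e_h(S)+\gamma\theta/2$.

*Step 4.* For large $C_3$ we have $\operatorname{rank}(\widehat Y-I)\le H$. By (5), the output uses $O(H)$ reflectors and
$$\|S'-\bar S\|_F\le C\,C_2\,\theta\sqrt{mh/H}\le\gamma\theta/2.$$
This proves the error bound.

Steps 3 and 4 each solve one convex program. Their data have polynomially bounded norms, and their feasible sets contain balls about the origin of radius $(\epsilon/n)^{O(1)}$. Here we use $\gamma^{-2}\le n$. The tolerances passed to Result 5 are also at least $(\epsilon/n)^{O(1)}$. This gives the running time.

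For the first special case, take $m=\lfloor\log_2(1/\epsilon)\rfloor$, so that $\epsilon^{-1/m}\le4$, and replace $\gamma$ by $\gamma/4$. For the second, take $\gamma=1/4$ and $m=\min\{\lceil1/\beta\rceil,\lfloor\log_2(1/\epsilon)\rfloor\}$. ∎

**Remark (unknown $h$).** For a prescribed $\epsilon$, run the algorithm for $h=1,2,\dots$ and stop at the first output that meets the target error. The guarantee then holds relative to the smallest $h\ge1$ with $e_h(S)\le\epsilon\|S\|_F$.

**Remark (positive semidefinite $S$).** Replacing $\Lambda$ by the diagonal of $U^TSU$ cannot increase the Frobenius error, and it makes $\bar S$ positive semidefinite whenever $S$ is. So Result 7 also applies to the Mahalanobis metrics considered in [4].

## IV. Hardness of choosing the reflectors

We use the following theorem of Khot, Minzer and Safra [20]. For every $\xi>0$, it is NP-hard to distinguish $n$-vertex graphs that have a vertex cover of size at most $(1/\sqrt2+\xi)n$ from graphs with no independent set larger than $\xi n$. Under the Unique Games Conjecture, the same holds with $1/2$ in place of $1/\sqrt2$ [21]. Our reduction uses a random instance of Tutte's skew-symmetric matrix [22].

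**Result 8.** For every fixed $\alpha\in[1,\sqrt2)$ there is a $c>0$ for which the following problem is NP-hard under randomized reductions. Given a rational symmetric $S$ and an integer $h$, distinguish
$$e_h(S)=0\qquad\text{from}\qquad e_{\lfloor\alpha h\rfloor}(S)>n^{-c}\|S\|_F.$$
Under the Unique Games Conjecture, this holds for every fixed $\alpha\in[1,2)$.

*Proof.* Fix a small $\xi$, put $b=\lceil3/\xi\rceil$, and take a graph as above. For each edge $i<j$, choose $A_{ij}=-A_{ji}$ independently and uniformly from $\{1,\dots,n^b\}$. All other entries of $A$ are zero, so $\|A\|_2\le n^{b+1}$.

Let $\delta$ be a negative integer power of $n$, to be fixed below, and put
$$Q=(I+\delta A)(I-\delta A)^{-1},\qquad S=Q\operatorname{diag}(1,\dots,n)Q^T.$$
The matrix $Q$ is rational and orthonormal. For every signed permutation matrix $\Pi$,
$$(Q-\Pi)(I-\delta A)=I-\Pi+\delta(I+\Pi)A. \tag{10}$$

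*A small vertex cover.* Let $\Pi$ be diagonal, with $-1$ on the cover and $1$ elsewhere. All columns of (10) outside the cover vanish. So the eigenvector matrix $Q\Pi$ differs from $I$ by a matrix whose rank is at most the size of the cover. Hence $e_h(S)=0$ for $h=\lfloor(1/\sqrt2+\xi)n\rfloor$.

*No large independent set.* The fixed space of a signed permutation $\Pi$ has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Collect these vectors in an $n\times f$ matrix $V$. We claim that, with probability $1-o(1)$, every $\Pi$ satisfies
$$\operatorname{rank}(V^TAV)\ge f-3\xi n. \tag{11}$$

Call two supports adjacent if an edge joins them, and take a maximal matching of the supports. At most $\xi n$ supports are unmatched, since one vertex from each would form an independent set. Select one edge for each matched pair, and condition on the weights of all other edges.

Reveal the selected weights in order. Keep a pair if the principal submatrix of $V^TAV$ on this pair and the previously kept pairs is nonsingular. Its Pfaffian does not involve later weights. It is affine in the new weight, with slope equal up to sign to the previous nonzero Pfaffian. So each pair is rejected with conditional probability at most $n^{-b}$.

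More than $\xi n$ pairs are therefore rejected with probability at most $2^nn^{-3n}$. A union bound over the $2^nn!$ signed permutations proves (11).

The integer matrix $V^TAV$ has norm at most $n^{b+2}$, and the product of its nonzero singular values is at least $1$. So at most $\xi n$ of those singular values lie below $n^{-(b+2)/\xi}$. Normalizing the columns of $V$ divides them by at most $n$. Thus the compression of $A$ to the fixed space of $\Pi$ has at most $4\xi n$ singular values, including zeros, below
$$\kappa=n^{-1-(b+2)/\xi}.$$

Now suppose that $\operatorname{rank}(U-I)\le k$ and $\|S-U\Lambda U^T\|_F\le\delta^2$. The eigenvalues of $S$ are spaced by $1$. Hence the entries of $Q^TU$, apart from one in each column, have total squared magnitude at most $4\delta^4$. It follows that $\|U-Q\Pi^T\|_2\le3\delta^2$ for some signed permutation $\Pi$.

Since $U$ fixes a subspace of dimension $n-k$, identity (10) gives a subspace of that dimension on which every unit vector $y$ satisfies
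$$\|(I-\Pi)y+\delta(I+\Pi)Ay\|_2\le6\delta^2. \tag{12}$$
Let $P$ project onto the fixed space of $\Pi$. The nonzero singular values of $I-\Pi$ are at least $1/n$, so (12) gives $\|y-Py\|_2\le8\delta n^{b+2}$. Multiplying the vector in (12) by $P$ gives $\|PAy\|_2\le3\delta$. Therefore
$$\|PAPy\|_2\le11\delta n^{2b+3}.$$

Choose the power $\delta$ so small that $\|Py\|_2\ge1/2$ and $\|PAPy\|_2<\kappa\|Py\|_2$. The exponent depends only on $\xi$. Then the compression of $A$ has at least $n-k$ singular values below $\kappa$, and so $k\ge(1-4\xi)n$.

For small $\xi$, this exceeds $\alpha h$. Since $\|S\|_F\le n^{3/2}$, the first claim follows. The second is proved in the same way using [21]. ∎

**Remark (the two bounds together).** On matrices with $e_h(S)=0$, Result 7 with $m=2$, $\gamma=1$ and $\epsilon=n^{-2c}$ reaches relative error $n^{-c}$ with $O(h)$ reflectors. In this regime the upper and lower bounds are both constant factors.

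## V. Conclusions

We have given an algorithm for the symmetric Householder factorization problem whose error is provably close to the optimum, at the price of additional reflectors. We have also shown that a constant-factor increase in their number is unavoidable under standard complexity assumptions. The algorithm rests on the fact that, up to constants, orthonormality can be dropped from the problem and restored afterwards. The same fact gives sharp, dimension-free rates for diagonal plus low-rank matrices.

We have not optimized the constants or analyzed floating-point errors. It remains open whether the factor $\log(1/\epsilon)$ can be removed while keeping the error within $1+\gamma$ of the optimum.
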